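\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}

\title{Exact Solution and Sharp Error Bounds for the\\ Preference Robust Modified Optimized Certainty Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Xu \cite{WX22} define the robust modified optimized certainty equivalent (RMOCE) of a random income through a ball of radius $r$ of concave, $L$-Lipschitz utility functions. They compute it by piecewise linear approximation on a grid of mesh $\beta$ and bound the error by $10\max\{2,L\}\beta$. We improve this result in two ways. First, for the Kantorovich ball we remove the approximation. For every income distribution and every nominal utility function, the RMOCE is the maximum of an explicit concave function of two variables. With $K$ scenarios it can be computed to accuracy $\epsilon$ by $O(K\log(K/\epsilon))$ operations and evaluations of the nominal utility function and its primitive, uniformly in $L$ and $r$. Second, we find the exact worst case error of the piecewise linear scheme. Under the metric in Wu and Xu's theorem it is $L\beta/2$. Under the Kantorovich metric it is of order $\min\{L\beta,L^{3/2}\beta^2/\sqrt r\}$, with no smoothness assumption, and our bounds in both directions are attained for all small $r$ and $\beta$. The exact formula extends to concave utility functions on the real line without truncation.
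\end{abstract}

\noindent\textbf{Keywords.} Robust modified optimized certainty equivalent, Kantorovich ball, convex envelope, pool adjacent violators, piecewise linear approximation, sharp error bounds

\section{Introduction}

Consider a decision maker whose future income is a random variable $\xi$ with distribution $P$. The optimized certainty equivalent of Ben-Tal and Teboulle \cite{BT86} values $\xi$ by its best split into an amount $x$ consumed now and a remainder $\xi-x$. Wu and Xu \cite{WX22} assess both parts with the same utility function $u$, which gives the objective
\[
F(x,u):=u(x)+\E_P[u(\xi-x)],
\]
and they allow $u$ to be ambiguous. Let $\U_L$ be the set of nondecreasing, concave, $L$-Lipschitz functions on $[a,b]$ with $u(a)=0$ and $u(b)=1$. Fix a nominal function $u^0\in\U_L$, a radius $r>0$ and a metric $d$. The robust modified optimized certainty equivalent is
\begin{equation}\label{eq:R}
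{\rm (RMOCE)}\qquad R(\xi):=\max_{x\in X}\min_{u\in\B}F(x,u),\qquad \B:=\{u\in\U_L: d(u,u^0)\le r\}.
\end{equation}
Here $X$ is a nonempty compact interval on which $F$ is defined, that is, $x\in[a,b]$ and $\xi-x\in[a,b]$ almost surely for each $x\in X$. We consider the metrics
\[
d_K(u,v):=\int_a^b|u(t)-v(t)|\,dt,\qquad d_\cup(u,v):=\max\{d_K(u,v),\|u-v\|_\infty\}.
\]
The first is the Kantorovich metric in its area form, see \cite{GS02} and \cite[Theorem 1]{CLX26}. It underlies the algorithm and the numerical tests of \cite{WX22}. The second is generated by the class of test functions denoted there by $\mathcal G_K\cup\mathcal G_I$.

The inner problem in \eqref{eq:R} is infinite dimensional. To make it finite, take a grid $a=t_1<\dots<t_N=b$ with mesh $\beta_N:=\max_i(t_{i+1}-t_i)$. Let $\Pi$ denote linear interpolation on the grid, $\U_N:=\Pi\,\U_L\subset\U_L$ and $u_N^0:=\Pi u^0$. The model with piecewise linear utility (PLU) functions is
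\begin{equation}\label{eq:RN}
\text{(RMOCE-PLU)}\qquad R_N(\xi):=\max_{x\in X}\min_{u\in\B_N}F(x,u),\qquad \B_N:=\{u\in\U_N:d(u,u_N^0)\le r\}.
\end{equation}
Its justification is \cite[Theorem 4.2]{WX22}, which asserts for $d=d_\cup$ that
\begin{equation}\label{eq:WX}
|R(\xi)-R_N(\xi)|\le 10\max\{2,L\}\beta_N .
\end{equation}

Model \eqref{eq:R} belongs to preference robust optimization (PRO). Armbruster and Delage \cite{AD15} use supporting lines to obtain exact linear programs when the ambiguity set is given by finitely many comparisons of discrete lotteries. For other ambiguity sets, discretization has become the standard tool. Guo et al.~\cite{GXZ24} bound its error under moment-type conditions, and Wu et al.~\cite{WZWX23} treat several attributes. Liu et al.~\cite{LCX21} analyse it for balls of utility functions in multistage problems. Pl\"uckebaum and Weber \cite{PW26} recently obtain a second order rate for optimized certainty equivalents, but with a known and twice continuously differentiable utility function. To our knowledge, the existing error bounds for balls of utility functions are all of first order, and no exact solution of \eqref{eq:R} has been given.

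Our approach draws on ideas from other fields. Myerson \cite{Mye81} optimizes over monotone functions by passing to a convex envelope, a technique known as ironing. Kleiner et al.~\cite{KMS21} develop it for linear problems under a majorization constraint. Beiglb\"ock and Juillet \cite{BJ16} introduce the shadow of one measure in another, and Beiglb\"ock et al.~\cite{BHN22} express its potential by a convex envelope. Bernard et al.~\cite{BPV24} use isotonic projection to find worst case distributions when the preference is known. We show that the Kantorovich constraint on a concave utility function, once dualized, leads to an ironing problem.

In this paper, we use that observation to solve (RMOCE) exactly for $d=d_K$. Theorem~\ref{thm:exact} gives the optimal value and a worst case utility function for an arbitrary $P$. Theorem~\ref{thm:alg} computes them in $O(K\log(K/\epsilon))$ operations when $P$ has $K$ atoms. By comparison, \eqref{eq:WX} calls for linear programs with a number of breakpoints proportional to $1/\epsilon$.

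We then return to (RMOCE-PLU). Theorem~\ref{thm:error} replaces the right hand side of \eqref{eq:WX} by $L\beta_N/2$ under the same hypotheses. For $d=d_K$ it gives explicit one-sided bounds which imply
\begin{equation}\label{eq:second}
|R(\xi)-R_N(\xi)|\le\min\Bigl\{\frac{L\beta_N}{2},\ \frac{L^{3/2}\beta_N^2}{4\sqrt{2r}}\Bigr\}.
\end{equation}
Thus for fixed $r$ the convergence is of second order, even if $u^0$ has kinks and $P$ has atoms. Theorem~\ref{thm:sharp} shows that the bound $L\beta_N/2$ and both one-sided bounds are attained.

We proceed as follows. Section~\ref{sec:prop} collects properties of the functions in $\U_L$. Section~\ref{sec:exact} derives the exact formula and the algorithm. Section~\ref{sec:error} establishes the error bounds and their sharpness. Section~\ref{sec:ext} gives exact reformulations for an unbounded domain and for $d_\cup$, and Section~\ref{sec:concl} concludes.

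\section{Properties of the utility functions}\label{sec:prop}

We first fix some notation. Let $\mu_x$ be the sum of the unit mass at $x$ and the distribution of $\xi-x$. Then $F(x,u)=\int u\,d\mu_x$, and since $\mu_x$ has mass $2$,
\begin{equation}\label{eq:mono}
u\le v+c\ \text{ on }[a,b]\quad\Longrightarrow\quad F(x,u)\le F(x,v)+2c .
\end{equation}
The set $\U_L$ is convex and compact in the uniform norm, so the extrema in \eqref{eq:R} and \eqref{eq:RN} are attained. If $u\in\U_L$, then $\min\{u,u^0\}\in\U_L$, and passing to this function increases neither $F(x,\cdot)$ nor the distance to $u^0$. In minimizing over $\B$ we may therefore assume $u\le u^0$.

For $u\in\U_L$, let $\kappa_u:=-u''$ in the sense of distributions. This is a nonnegative measure on $(a,b)$ of mass at most $L$. We write $\kappa^0$ for $\kappa_{u^0}$. Suppose that $f,g$ are continuous on $[p,q]$, vanish at $p$ and $q$, and have second derivatives which are finite signed measures on $(p,q)$. Then
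\begin{equation}\label{eq:parts}
\int_{(p,q)}f\,dg''=\int_{(p,q)}g\,df'',
\end{equation}
because integration by parts turns both sides into $-\int_p^q f'g'\,dt$.

\begin{lem}\label{lem:chord}
Let $u\in\U_L$ and let $\ell$ be its chord over $[p,q]\subset[a,b]$. Then
\begin{equation}\label{eq:area}
\int_p^q(u-\ell)\,dt=\frac12\int_{(p,q)}(t-p)(q-t)\,d\kappa_u(t)\le\frac{(q-p)^2}{8}\,\kappa_u((p,q)).
\end{equation}
Moreover, $0\le u-\Pi u\le L\beta_N/4$ and $d_K(u,\Pi u)\le\delta_N:=L\beta_N^2/8$.
\end{lem}

\begin{proof}
Apply \eqref{eq:parts} to $f(t)=(t-p)(q-t)/2$ and $g=u-\ell$ to get \eqref{eq:area}. Summing over the cells of the grid gives the bound $\delta_N$. If $\ell$ has slope $m\in[0,L]$, then on $[p,q]$
\[
0\le u(t)-\ell(t)\le\min\{(L-m)(t-p),\,m(q-t)\}\le \frac{m(L-m)}{L}(q-p)\le \frac{L(q-p)}4. \qedhere
\]
\end{proof}

Two operations on $\U_L$ will be used repeatedly. The first replaces arcs by chords. For an open set $O\subset(a,b)$, let $u^O$ equal $u^0$ outside $O$ and equal the chord of $u^0$ on each component of $O$. A chord, extended to a line, lies above $u^0$ outside its own interval. Hence $u^O$ is the infimum of $u^0$ and these lines, and so $u^O\in\U_L$ and $u^O\le u^0$.

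The second lifts a function towards $u^0$. For $u\in\U_L$ and $c\ge0$, put $u^{[c]}:=\min\{u^0,u+c\}\in\U_L$. The next lemma says how quickly lifting reduces the distance to $u^0$.

\begin{lem}\label{lem:lift}
Let $0\le\rho_0\le\rho_1$ and let $u\in\U_L$ satisfy $d_K(u,u^0)\le\rho_1$. Then
\[
d_K(u^{[c]},u^0)\le\rho_0\quad\text{for}\quad c=\sqrt{L/2}\,\bigl(\sqrt{\rho_1}-\sqrt{\rho_0}\bigr).
\]
\end{lem}

\begin{proof}
For $y\ge0$, let $m(y)$ be the Lebesgue measure of the open set $\{u^0-u>y\}\subset(a,b)$, and let
\[
A(y):=d_K(u^{[y]},u^0)=\int_a^b(u^0-u-y)_+\,dt=\int_y^\infty m(z)\,dz .
\]
The concave function $u^{[y]}$ agrees with $u^0$ at the ends of each component of this set, so it lies above the chord of $u^0$ on that component. Summing \eqref{eq:area} over the components gives $A(y)\le Lm(y)^2/8$. On the interval where $A>0$, the function $\sqrt A$ is locally absolutely continuous and
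$(\sqrt A)'=-m/(2\sqrt A)\le-\sqrt{2/L}$ almost everywhere. Since $A(0)\le\rho_1$, either $A(c)=0$ or $\sqrt{A(c)}\le\sqrt{\rho_1}-c\sqrt{2/L}=\sqrt{\rho_0}$.
\end{proof}

\section{Exact computation of RMOCE}\label{sec:exact}

With these tools we turn to the solution of \eqref{eq:R}. In this section $d=d_K$. For $x\in X$ and $\lambda\ge0$, define
\begin{equation}\label{eq:G}
V(x):=\min_{u\in\B}F(x,u),\qquad G(x,\lambda):=\min_{u\in\U_L}\{F(x,u)+\lambda d_K(u,u^0)\}.
\end{equation}

\subsection{A formula for the worst case over the Kantorovich ball}

Consider the function
\[
H_{x,\lambda}(t):=\frac{\lambda t^2}{2}-(t-x)_+-\E_P[(t-\xi+x)_+],\qquad t\in[a,b].
\]
Let $C_{x,\lambda}$ be its convex envelope, that is, its largest convex minorant on $[a,b]$, and put $D_{x,\lambda}:=H_{x,\lambda}-C_{x,\lambda}\ge0$. None of these functions depends on $u^0$, $L$ or $r$. We drop the subscripts when they are fixed.

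Since $H$ is Lipschitz, it has affine minorants through each of its two end points. Hence $C$ is Lipschitz, $C''$ is a finite nonnegative measure on $(a,b)$, and $D(a)=D(b)=0$. A convex envelope is affine on every interval where it lies strictly below the function. Therefore the open sets
\[
O_1:=\{t:D(t)>0\},\qquad O_2:=(a,b)\setminus\operatorname{supp}C''
\]
satisfy $O_1\subset O_2$.

\begin{theorem}\label{thm:exact}
For every $P$, $u^0\in\U_L$ and $r>0$, we have the following.
\begin{itemize}
\item[(i)] $G$ is jointly concave, and
\[
G(x,\lambda)=F(x,u^0)-\int_{(a,b)}D_{x,\lambda}\,d\kappa^0 .
\]
The minimum defining $G$ is attained at $u^{O_1}$ and at $u^{O_2}$.
\item[(ii)] $V(x)=\max_{0\le\lambda\le2/r}\{G(x,\lambda)-\lambda r\}$, and consequently
\begin{equation}\label{eq:formula}
R(\xi)=\max_{x\in X,\ 0\le\lambda\le 2/r}\Bigl\{u^0(x)+\E_P[u^0(\xi-x)]-\lambda r-\int_{(a,b)}D_{x,\lambda}\,d\kappa^0\Bigr\}.
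\end{equation}
\item[(iii)] Fix $x$ and a maximizer $\lambda$ in the formula for $V(x)$. Some convex combination of $u^{O_1}$ and $u^{O_2}$ has distance $\min\{r,d_K(u^{O_2},u^0)\}$ from $u^0$, and it minimizes $F(x,\cdot)$ over $\B$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i). $G$ is a minimum of functions which are concave in $(x,\lambda)$, so it is concave. It suffices to minimize over $u\le u^0$. For such $u$, let $g:=u^0-u\ge0$. Then $g(a)=g(b)=0$ and $g''=\kappa_u-\kappa^0$. On $(a,b)$ we have $H''=\lambda\,dt-\mu_x$, so
\[
F(x,u)+\lambda d_K(u,u^0)=F(x,u^0)+\int g\,dH''=F(x,u^0)+\int g\,dC''+\int g\,dD''.
\]
Applying \eqref{eq:parts} to the last integral, we obtain
\begin{equation}\label{eq:key}
F(x,u)+\lambda d_K(u,u^0)=F(x,u^0)-\int D\,d\kappa^0+\int g\,dC''+\int D\,d\kappa_u .
\end{equation}
The last two terms are nonnegative. Let $u=u^O$ with $O\in\{O_1,O_2\}$. The first of them vanishes because $g=0$ outside $O\subset O_2$. The second vanishes because $\kappa_u(O)=0$ and $O\supset O_1$.

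Part (ii). The problem defining $V(x)$ is convex and $u^0$ is strictly feasible. Lagrange duality \cite[Section 8.6]{Lue69} gives $V(x)=\max_{\lambda\ge0}\{G(x,\lambda)-\lambda r\}$. Since $V\ge0$ and $G\le F(x,u^0)\le2$, every maximizer satisfies $\lambda\le2/r$.

Part (iii). Let $u^*\le u^0$ minimize $F(x,\cdot)$ over $\B$. From
\[
G(x,\lambda)-\lambda r\le F(x,u^*)+\lambda\bigl(d_K(u^*,u^0)-r\bigr)\le V(x)=G(x,\lambda)-\lambda r
\]
we see that $u^*$ attains $G(x,\lambda)$, and that $d_K(u^*,u^0)=r$ if $\lambda>0$. Thus the last two terms of \eqref{eq:key} vanish at $u^*$. It follows that $u^*$ is affine on each component of $O_1$, whence $u^*\le u^{O_1}$. It also follows that $u^*=u^0$ outside $O_2$, whence $u^*\ge u^{O_2}$ by concavity. Therefore
\[
d_K(u^{O_1},u^0)\le d_K(u^*,u^0)\le\min\{r,d_K(u^{O_2},u^0)\}\le d_K(u^{O_2},u^0).
\]
As $d_K(\cdot,u^0)$ is affine on the functions below $u^0$, the required convex combination $\bar u$ exists. It lies in $\B$ and attains $G(x,\lambda)$. If $\lambda>0$, its distance to $u^0$ is $r$. In either case $F(x,\bar u)=G(x,\lambda)-\lambda r=V(x)$.
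\end{proof}

Part (i) is the ironing argument of \cite{Mye81,KMS21}. It applies because, given the common end values, $u\le u^0$ says that $u'$ is majorized by $(u^0)'$. In economic terms, the worst case makes the decision maker risk neutral on certain intervals. Once $x$ and $\lambda$ are fixed, these intervals are determined by the distribution of the income alone.

\subsection{Pooling algorithm for computing RMOCE}

Now let $P(\xi=\xi_k)=p_k>0$ for $k=1,\dots,K$. We evaluate $G$ by a version of the pool adjacent violators method of Ayer et al.~\cite{ABERS55}. Fix $x\in X$ and $\lambda>0$.

Let $z_1<\dots<z_n$ be the atoms of $\mu_x$ in $(a,b)$, so that $n\le K+1$. Put $s_0:=0$, $s_j:=\mu_x((a,z_j])$, and $Z(s):=z_j$ for $s\in(s_{j-1},s_j]$. Let $\pi$ be the projection of $\R$ onto $[a,b]$. A \emph{block} is an interval $J=(s_i,s_j]$ with $i<j$. Its \emph{level} $\alpha(J)$ is the solution $\alpha$ of
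\begin{equation}\label{eq:level}
\int_J\pi(\alpha+s/\lambda)\,ds=\int_JZ(s)\,ds .
\end{equation}
The left hand side is continuous in $\alpha$, rises from $a|J|$ to $b|J|$, and is strictly increasing between these values. The right hand side lies strictly between them, so the level exists and is unique. The left hand side is piecewise quadratic with at most five pieces. Given the partial integrals of $Z$, a level can therefore be computed with $O(1)$ operations, including one square root.

\begin{algorithm}\label{alg}
Step 0. Start with the blocks $(s_{j-1},s_j]$, $j=1,\dots,n$.

Step 1. While some block $J$ and its right neighbour $J'$ satisfy $\alpha(J)>\alpha(J')$, replace them by $J\cup J'$.

Step 2. On each block $J$, put $Q(s):=\pi(\alpha(J)+s/\lambda)$, and let $I_J$ be the interior of $Q(J)$. Return $u^O$ with $O:=\bigcup_JI_J$.
\end{algorithm}

There are fewer than $K+1$ merges. If the blocks are processed from left to right on a stack, the algorithm takes $O(K)$ operations.

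To verify it we use an inequality of Hardy, Littlewood and P\'olya \cite{HLP29}. Let $Q,Z$ be bounded and nondecreasing on a bounded interval $J$, with
\begin{equation}\label{eq:major}
\int_{\inf J}^{s}(Q-Z)\le0\quad(s\in J),\qquad\int_J(Q-Z)=0 .
\end{equation}
Then $\int_Ju(Q)\le\int_Ju(Z)$ for every continuous concave $u$. Letting $s$ tend to the ends of $J$ in \eqref{eq:major} also shows that $Z$ takes its values between $\inf_JQ$ and $\sup_JQ$ in the interior of $J$.

\begin{prop}\label{prop:pool}
The function returned by Algorithm~\ref{alg} attains $G(x,\lambda)$, and
\[
G(x,\lambda)=\mu_x(\{b\})+\int_0^{s_n}u^0(Q(s))\,ds .
\]
\end{prop}

\begin{proof}
Define $Q$ from the current blocks at every stage. We claim that \eqref{eq:major} always holds on each block. The equality is \eqref{eq:level}. The inequality holds initially, because $Z$ is constant and $Q$ is nondecreasing on each block.

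When $J$ and $J'$ are merged, monotonicity in \eqref{eq:level} gives $\alpha(J')\le\alpha(J\cup J')\le\alpha(J)$. Thus $Q$ does not increase on $J$, which preserves the inequality for $s\in J$. Also $Q$ does not decrease on $J'$, so $\int_s^{\sup J'}(Q-Z)\ge0$ remains true for $s\in J'$. Since the integral over $J\cup J'$ is zero, the inequality holds for these $s$ too. This proves the claim.

At termination the levels are nondecreasing, so the intervals $I_J$ are disjoint. Every $u\in\U_L$ agrees with $u^0$ at $a$ and $b$, and $Q$ has slope $1/\lambda$ on the part of $J$ where $a<Q<b$. Hence
\begin{equation}\label{eq:block}
\int_Ju(Z)\ge\int_Ju(Q)=\int_Ju^0(Q)-\lambda\int_{I_J}(u^0-u)\,dt .
\end{equation}
Equality holds if $u$ is affine on the closure of $I_J$, since this closure contains $Z(J)$ and $\int_JZ=\int_JQ$. Summing over the blocks and adding the contribution of the end points, we get
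\[
F(x,u)+\lambda d_K(u,u^0)\ge\mu_x(\{b\})+\int_0^{s_n}u^0(Q),
\]
with equality for $u=u^O$.
\end{proof}

When no mass reaches $a$ or $b$, the image of Lebesgue measure under $Q$ is the shadow of $\mu_x$ in $\lambda\,dt$ in the sense of \cite{BJ16}. Each atom is spread out just enough to bring the density down to $\lambda$.

We can now bound the cost of the whole maximin problem. An \emph{operation} is an arithmetic operation, comparison or square root on real numbers, or an evaluation of $u^0$ or of a primitive of $u^0$. Such primitives are explicit for exponential, power and logarithmic utility functions.

\begin{theorem}\label{thm:alg}
Let $P$ have $K$ atoms and let $0<\epsilon\le1/2$. With $O(K\log(K/\epsilon))$ operations one can compute a number $\hat R$, a point $\hat x\in X$ and a function $\hat u\in\B$ such that
\[
R(\xi)-\epsilon\le\hat R\le V(\hat x)\le R(\xi),\qquad F(\hat x,\hat u)\le V(\hat x)+\epsilon .
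\]
The implied constant is absolute. The function $\hat u$ is given as a convex combination of two functions of the form $u^O$.
\end{theorem}

\begin{proof}
Sort the scenarios once. For any $(x,\lambda)$ with $\lambda>0$, Algorithm~\ref{alg} then yields a minimizer $u$ for $G(x,\lambda)$, together with $F(x,u)$ and $d_K(u,u^0)$, in $O(K)$ operations. For $\lambda=0$ we take the affine function $u^{(a,b)}$, which is the smallest element of $\U_L$.

For an atom $z\in(a,b)$ of $\mu_x$, let $\sigma(z)$ be the slope of a chord of $u$ whose closed interval contains $z$. Put $\sigma(a):=L$ and $\sigma(b):=0$. Then $u(t)\le u(z)+\sigma(z)(t-z)$ on $[a,b]$. By \eqref{eq:G}, the vector
\[
\Bigl(\sigma(x)-\sum_{k=1}^Kp_k\sigma(\xi_k-x),\ \ d_K(u,u^0)-r\Bigr)
\]
is a supergradient of $G(x,\lambda)-\lambda r$.

This concave function takes values in $[-2,2]$ on $X\times[0,2/r]$. Parametrize the rectangle affinely by the unit square. For a concave function from the unit square to $[-2,2]$, the ellipsoid method finds in $m\ge3$ steps a point whose value is within $4\sqrt2\,e^{-m/8}$ of the maximum \cite[Theorem 2.4]{Bub15}. Each step needs at most one value, one supergradient and $O(1)$ further operations. After $O(\log(1/\epsilon))$ steps we obtain an $\epsilon$-maximizer $(\hat x,\hat\lambda)$. By Theorem~\ref{thm:exact}(ii), its value $\hat R$ satisfies the first chain of inequalities.

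It remains to find $\hat u$. If $u^{(a,b)}\in\B$, take this function. Otherwise, start from $\lambda_-=0$ and $\lambda_+=2/r$. Let $u_\pm$ be the computed minimizers for $G(\hat x,\lambda_\pm)$, and let $d_\pm:=d_K(u_\pm,u^0)$. We have $d_->r\ge d_+$, because $\lambda_+d_+\le G\le2$. Bisect $[\lambda_-,\lambda_+]$, preserving $d_->r\ge d_+$, until $(\lambda_+-\lambda_-)r\le\epsilon$. This takes $\lceil\log_2(2/\epsilon)\rceil$ steps.

Choose $\theta\in[0,1]$ with $\theta d_-+(1-\theta)d_+=r$ and put $\hat u:=\theta u_-+(1-\theta)u_+\in\B$. Since $F(\hat x,u_\pm)=G(\hat x,\lambda_\pm)-\lambda_\pm d_\pm\le V(\hat x)+\lambda_\pm(r-d_\pm)$, we conclude that
\[
F(\hat x,\hat u)\le V(\hat x)+(\lambda_+-\lambda_-)(1-\theta)(r-d_+)\le V(\hat x)+\epsilon. \qedhere
\]
\end{proof}

\begin{ex}\label{ex}
Let $[a,b]=X=[0,1]$, $L=2$, $u^0(t)=2t-t^2$, $\xi\equiv1$ and $r\le1/6$. By concavity, $x=1/2$ is optimal for every $u$. For $\lambda\ge2$ there is one block, and $I_J$ is the interval of length $2/\lambda$ centred at $1/2$. Proposition~\ref{prop:pool} gives $G(1/2,\lambda)=3/2-2/(3\lambda^2)$. The optimal multiplier is $\lambda=(4/(3r))^{1/3}$, and
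\[
R(\xi)=\tfrac32-\tfrac12(6r)^{2/3}.
\]
\end{ex}

Theorem~\ref{thm:alg} uses integrals of $u^0$, whereas (RMOCE-PLU) uses only its values. The next proposition shows that values alone cannot give more than second order accuracy.

\begin{prop}\label{prop:lower}
Take $[a,b]$, $X$, $L$ and $\xi$ as in Example~\ref{ex}, and let $r=1/48$. Consider a deterministic method which estimates $R(\xi)$ from $n$ adaptively chosen values of the nominal utility function. Its error is at least $c:=1/(48(n+1)^2)$ for some nominal function in $\U_L$.
\end{prop}

\begin{proof}
Run the method on $u^0(t)=2t-t^2$, for which $R(\xi)=11/8$. Let $v\in\U_L$ interpolate $u^0$ linearly at $0$, $1$ and the queried points. The method returns the same estimate for $v$.

Let $\ell(t)=t+3/16$ be the chord of $u^0$ over $I=[1/4,3/4]$, so that $\int_I(u^0-\ell)=r$. The queries cut $I$ into at most $n+1$ pieces, of lengths $h_j$. On each piece, both $v$ and $\ell$ lie below the chord of $u^0$ over that piece. Outside $I$ we have $v\le u^0\le\ell$. By \eqref{eq:area} and convexity of $h\mapsto h^3$,
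\[
\int_0^1(v-\ell)_+\,dt\le r-\sum_jh_j^3/6\le r-c .
\]
Hence $u:=\min\{v,\ell-c\}\in\U_L$ satisfies $d_K(u,v)\le r$. The RMOCE with nominal function $v$ is at most $2u(1/2)\le11/8-2c$. The common estimate is thus in error by at least $c$ for $u^0$ or for $v$.
\end{proof}

\section{RMOCE with piecewise linear utility functions}\label{sec:error}

The grid model remains relevant when $u^0$ is known only at the breakpoints. In this section we determine its worst case error. The distribution $P$ is again arbitrary. Recall that $\delta_N=L\beta_N^2/8$, and define
\[
e_N:=\|u^0-u_N^0\|_\infty,\qquad
\rho_N:=\begin{cases}r-\delta_N&\text{if }r\ge2\delta_N,\\ r^2/(4\delta_N)&\text{if }r<2\delta_N,\end{cases}
\]
\[
\Delta_N^-:=\sqrt{2L}\,\bigl(\sqrt{r+\delta_N}-\sqrt r\bigr),\qquad
\Delta_N^+:=\sqrt{2L}\,\bigl(\sqrt r-\sqrt{\rho_N}\bigr).
\]

\subsection{One-sided bounds on the ambiguity set}

Wu and Xu derive \eqref{eq:WX} from the Hausdorff distance between $\B$ and $\B_N$ in the uniform norm. That distance is in general of first order, since a function in $\B$ may have a kink inside a cell. By \eqref{eq:mono}, however, we need only match each function in one set with a function in the other which is not much \emph{larger}. The following estimate of the trapezoidal rule prepares for this.

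\begin{lem}\label{lem:trap}
Let $u\in\U_L$, $u\le u^0$ and $\omega\ge1$. Then $d_K(\Pi u,u_N^0)\le\omega\, d_K(u,u^0)+\delta_N/\omega$.
\end{lem}

\begin{proof}
Let $g:=u^0-u\ge0$, so that $d_K(\Pi u,u_N^0)=\int_a^b\Pi g$. Consider a cell $[p,q]$ of length $h$. Let $S$ be the union of its two end intervals of length $h/(2\omega)$. Let $\varphi$ vanish at $p$ and $q$ and satisfy $\varphi''=-\omega\mathbf 1_S$. Then $0\le\varphi\le h^2/(8\omega)$. Applying \eqref{eq:parts} to $\varphi$ and $\Pi g-g$ gives
\[
\omega\int_S(\Pi g-g)\,dt=\int_{(p,q)}\varphi\,d(\kappa_u-\kappa^0)\le\frac{h^2}{8\omega}\,\kappa_u((p,q)).
\]
Since $\Pi g$ is affine on the cell and $S$ is symmetric, $\omega\int_S\Pi g=\int_p^q\Pi g$. Moreover $\int_Sg\le\int_p^qg$. Summing over the cells completes the proof.
\end{proof}

\begin{prop}\label{prop:sets}
Let $d$ be $d_K$ or $d_\cup$.
\begin{itemize}
\item[(i)] For each $u\in\B$ there is $v\in\B_N$ with $v\le u+\Delta_N^+/2$. If $d=d_\cup$, the same holds with $\delta_N$ in place of $\Delta_N^+/2$.
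\item[(ii)] For each $v\in\B_N$ there is $u\in\B$ with $u\le v+e_N$. If $d=d_K$, the same holds with $\Delta_N^-/2$ in place of $e_N$.
\end{itemize}
\end{prop}

\begin{proof}
Part (i). We may assume $u\le u^0$. Let $c:=\Delta_N^+/2$ and $v:=\Pi u^{[c]}$, so that $v\le u^{[c]}\le u+c$. By Lemma~\ref{lem:lift}, $d_K(u^{[c]},u^0)\le\rho_N$. Lemma~\ref{lem:trap} with $\omega=\max\{1,2\delta_N/r\}$ yields
\[
d_K(v,u_N^0)\le\omega\rho_N+\delta_N/\omega=r .
\]
Also $\|v-u_N^0\|_\infty\le\|u-u^0\|_\infty$. Hence $v\in\B_N$ for either metric.

For $d=d_\cup$ we may instead take $v:=(1-\theta)u_N^0+\theta\Pi u$ with $\theta:=r/(r+\delta_N)$. Its uniform distance to $u_N^0$ is at most $r$, and so is its Kantorovich distance, by Lemma~\ref{lem:trap} with $\omega=1$. Finally,
$v\le u+(1-\theta)(u^0-u)\le u+(1-\theta)r\le u+\delta_N$.

Part (ii). Take $u:=v^{[e_N]}\le v+e_N$. Then
\[
0\le u^0-u=(u^0-e_N-v)_+\le|u_N^0-v|,
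\]
so $u\in\B$ for either metric. For $d=d_K$, Lemma~\ref{lem:chord} gives $d_K(v,u^0)\le r+\delta_N$. By Lemma~\ref{lem:lift}, $v^{[c]}\in\B$ for $c=\Delta_N^-/2$.
\end{proof}

\subsection{Sharp bounds on the optimal value}

\begin{theorem}\label{thm:error}
For every $P$, $u^0\in\U_L$ and $r>0$, we have the following.
\begin{itemize}
\item[(i)] If $d=d_K$, then
\begin{equation}\label{eq:twosided}
-\Delta_N^-\le R_N(\xi)-R(\xi)\le\Delta_N^+ .
\end{equation}
In particular, \eqref{eq:second} holds.
\item[(ii)] If $d=d_\cup$, then
\[
-2e_N\le R_N(\xi)-R(\xi)\le\min\{\Delta_N^+,L\beta_N^2/4\}.
\]
In particular, $|R(\xi)-R_N(\xi)|\le L\beta_N/2$. If $u^0$ has an $M$-Lipschitz derivative, the error is also at most $\max\{L,M\}\beta_N^2/4$.
\item[(iii)] If $d=d_K$ and $t_i=a+(b-a)(i-1)^2/(N-1)^2$, then, whatever the value of $L$,
\[
|R(\xi)-R_N(\xi)|\le\frac{b-a}{r(N-1)^2}.
\]
\end{itemize}
\end{theorem}

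\begin{proof}
Parts (i) and (ii). By Proposition~\ref{prop:sets} and \eqref{eq:mono}, the displayed bounds hold for $\min_{\B_N}F(x,\cdot)-\min_{\B}F(x,\cdot)$ at every $x$. They are preserved when both minima are maximized over $X$.

For the simplified bounds, note that $\sqrt{r+\delta_N}-\sqrt r\le\min\{\sqrt{\delta_N},\delta_N/(2\sqrt r)\}$. We also have
\[
\sqrt r-\sqrt{\rho_N}\le\min\{\sqrt{\delta_N}/2,\ \delta_N/\sqrt r\}.
\]
Indeed, for $r\ge2\delta_N$ the left hand side equals $\delta_N/(\sqrt r+\sqrt{r-\delta_N})$. For $r<2\delta_N$ it equals $\sqrt r-r/(2\sqrt{\delta_N})\le\sqrt{\delta_N}/2\le\delta_N/\sqrt r$. Since $\sqrt{2L\delta_N}=L\beta_N/2$, we obtain \eqref{eq:second} and $\Delta_N^+\le L\beta_N/4$. Finally, $e_N\le L\beta_N/4$ by Lemma~\ref{lem:chord}, and $e_N\le M\beta_N^2/8$ in the smooth case by the usual interpolation estimate.

Part (iii). Let $\eta:=(b-a)/(2(N-1)^2)$. For $t\in(t_i,t_{i+1})$, the inequality of arithmetic and geometric means gives
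\[
\frac{(t-t_i)(t_{i+1}-t)}{t-a}\le\bigl(\sqrt{t_{i+1}-a}-\sqrt{t_i-a}\bigr)^2=2\eta .
\]
By \eqref{eq:area}, every $u\in\U_L$ satisfies
\[
d_K(u,\Pi u)\le\eta\int(t-a)\,d\kappa_u=\eta\bigl(1-(b-a)u'(b-)\bigr)\le\eta .
\]
Put $\theta:=r/(r+\eta)$. If $u\in\B$ and $u\le u^0$, then $d_K(\Pi u,u_N^0)\le\int(u^0-\Pi u)\le r+\eta$. So $(1-\theta)u_N^0+\theta\Pi u$ lies in $\B_N$ and is at most $u+1-\theta$. If $v\in\B_N$, then $d_K(v,u^0)\le r+\eta$. So $(1-\theta)u^0+\theta v$ lies in $\B$ and is at most $v+1-\theta$. By \eqref{eq:mono}, the error is at most $2(1-\theta)\le2\eta/r$.
\end{proof}

The proof uses the objective only through \eqref{eq:mono}. The theorem therefore also holds, with all bounds halved, for any PRO problem $\sup_z\min_{u\in\B}\E_P[u(f(z,\xi))]$ in which $f$ takes values in $[a,b]$.

By Proposition~\ref{prop:lower}, no placement of the breakpoints improves on the order $N^{-2}$ uniformly in $u^0$. We now show that the bounds in terms of the mesh are attained exactly.

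\begin{theorem}\label{thm:sharp}
Let $\beta>0$ and $\tau:=a+1/L$. Assume: (a) $b-a\ge2/L$, (b) $u^0(t)=\min\{L(t-a),1\}$, (c) $\xi\equiv2\tau$ and $X=[a,a+2/L]$.
\begin{itemize}
\item[(i)] Let $d=d_K$ and $\sqrt{2Lr}+L\beta\le1$. Each of the two inequalities in \eqref{eq:twosided} is an equality for some grid with $\beta_N=\beta$.
\item[(ii)] Let $d=d_\cup$ and $\beta+2r/L\le\min\{1,1/L\}$. Then $R(\xi)-R_N(\xi)=L\beta/2$ for some grid with $\beta_N=\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
By concavity $F(x,u)\le2u(\tau)=F(\tau,u)$, so $R(\xi)=2\min_{\B}u(\tau)$ and $R_N(\xi)=2\min_{\B_N}u(\tau)$. For $0<w\le1/L$, let $v_w:=u^{(\tau-w,\tau+w)}$, that is,
\[
v_w(t)=\min\{u^0(t),\,1-Lw/2+L(t-\tau)/2\}.
\]
Then $v_w$ decreases with $w$, $v_w(\tau)=1-Lw/2$ and $d_K(v_w,u^0)=Lw^2/2$. In each case below we prescribe a few cells and nodes, and complete them arbitrarily to a grid of mesh $\beta$. The assumptions on $r$ and $\beta$ keep all prescribed points within $1/L$ of $\tau$. By Theorem~\ref{thm:error}, it suffices to bound the errors from below.

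Part (i). Lemma~\ref{lem:lift} with $\rho_0=0$ shows that $u\ge u^0-\sqrt{Lr/2}$ for $u\in\B$. Equality holds at $\tau$ for $v_w$ with $w=\sqrt{2r/L}$. Thus $R(\xi)=2-\sqrt{2Lr}$.

For the left inequality in \eqref{eq:twosided}, put $w:=\sqrt{2(r+\delta_N)/L}>\beta/2$. Let $[\tau-\beta/2,\tau+\beta/2]$ be a cell and let $\tau\pm w$ be nodes. Then $u_N^0=v_{\beta/2}$, $v_w\in\U_N$ and $d_K(v_w,u_N^0)=Lw^2/2-\delta_N=r$. Hence
\[
R_N(\xi)\le2-Lw=R(\xi)-\Delta_N^- .
\]

For the right inequality, put $w:=\sqrt{2\rho_N/L}$ and $h:=(w-\beta/2)_+$. Let $\tau$ be a node, and let $[\tau+h,\tau+h+\beta]$ and its mirror image about $\tau$ be cells. Then $u_N^0=u^0$, which is the largest element of $\U_L$. Take any $v\in\B_N$ and set
\[
y:=1-v(\tau),\qquad \psi(t):=(u^0-v)(\tau+t)+(u^0-v)(\tau-t)\ge0\quad(0\le t\le1/L).
\]
Concavity of $v$ gives $\psi(t)\ge2y-Lt$. Since $\psi$ is affine on $[h,h+\beta]$,
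\[
r\ge\int_0^{h+\beta}\psi\ge\int_0^h(2y-Lt)\,dt+\frac\beta2(2y-Lh)=y(2h+\beta)-\frac{Lh(h+\beta)}2 .
\]
If $r\ge2\delta_N$, then $h=w-\beta/2$ and $r=Lw^2/2+\delta_N$. The right hand side equals $2wy-Lw^2/2+\delta_N$, so $y\le Lw/2$. If $r<2\delta_N$, then $w=2r/(L\beta)<\beta/2$ and $h=0$, so again $y\le r/\beta=Lw/2$. In both cases
\[
R_N(\xi)\ge2-Lw=R(\xi)+\Delta_N^+ .
\]

Part (ii). Put $w:=\beta/2+2r/L$. Let $[\tau-\beta/2,\tau+\beta/2]$ be a cell and let $\tau\pm w$ be nodes. Then $u_N^0=v_{\beta/2}$, $\|v_w-u_N^0\|_\infty=r$ and $d_K(v_w,u_N^0)=r(\beta+2r/L)\le r$. Thus $v_w\in\B_N$ and $R_N(\xi)\le2-L\beta/2-2r$. On the other hand, $R(\xi)\ge2-2r$, because $\|u-u^0\|_\infty\le r$ on $\B$.
\end{proof}

\section{Extensions}\label{sec:ext}

We give exact reformulations in two further settings considered in \cite{WX22}.

\subsection{Utility functions on the real line}

For incomes with unbounded support, Wu and Xu \cite[Section 5.1]{WX22} truncate the domain before discretizing it. If the utility functions are concave, both steps can be avoided. Let $\U_\infty$ be the set of nondecreasing concave functions from $\R$ to $\R$. Fix $u^0\in\U_\infty$, and put $d_K(u,u^0):=\int_\R|u-u^0|\,dt$ and $\B_\infty:=\{u\in\U_\infty:d_K(u,u^0)\le r\}$.

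For $x\in\R$, let $Z:(0,2)\to\R$ be the quantile function of $\mu_x$. For $\lambda>0$, let $\Psi$ be the convex envelope on $[0,2]$ of
$\Phi(s):=\int_0^s(Z(t)-t/\lambda)\,dt$. Using the right derivative, define
\[
Q_{x,\lambda}(s):=\Psi'(s)+s/\lambda,\qquad 0<s<2 .
\]

\begin{theorem}\label{thm:line}
Assume: (a) $\E_P|\xi|<\infty$, (b) $\E_P|u^0(\xi-y)|<\infty$ for all $y\in\R$. Then for every $x\in\R$ and $r>0$,
\[
\inf_{u\in\B_\infty}F(x,u)=\sup_{\lambda>0}\Bigl\{\int_0^2u^0(Q_{x,\lambda}(s))\,ds-\lambda r\Bigr\}.
\]
\end{theorem}

\begin{proof}
Write $Q$ for $Q_{x,\lambda}$. The function $\Phi-\Psi$ is absolutely continuous, nonnegative and zero at $0$ and $2$. Its derivative is $Z-Q$ almost everywhere. Call the components of $\{\Phi>\Psi\}$ blocks. Outside the blocks, $Q=Z$ almost everywhere. On a block $J$, the function $Q$ is affine with slope $1/\lambda$ and \eqref{eq:major} holds. As before, $Z(J)$ then lies in the closure of $I_J:=Q(J)$, an interval of length at most $2/\lambda$. Thus $|Q-Z|\le2/\lambda$ almost everywhere. By (b) and monotonicity, $u^0(Q-y)$ is integrable for every $y$.

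Since $Q(s)-s/\lambda$ is nondecreasing, the image of Lebesgue measure under $Q$ has density at most $\lambda$. For the same reason, the intervals $I_J$ are disjoint and $Q^{-1}(I_J)=J$. Let $u\in\U_\infty$ with $d_K(u,u^0)<\infty$. Then $u(Q)$ is integrable. So is the positive part of $u(Z)$, by (a) and because $u$ has an affine majorant. Applying the Hardy--Littlewood--P\'olya inequality on each block, we get
\begin{equation}\label{eq:line}
F(x,u)=\int_0^2u(Z)\ge\int_0^2u(Q)\ge\int_0^2u^0(Q)-\lambda d_K(u,u^0).
\end{equation}
In particular, $F(x,u)$ is finite.

Let $O:=\bigcup_JI_J$ and define $u^O\in\U_\infty$ as in Section~\ref{sec:prop}. Since $u^0(t-2/\lambda)\le u^O(t)\le u^0(t)$, the quantity $\lambda d_K(u^O,u^0)=\int_0^2(u^0-u^O)(Q)$ is finite. Both inequalities in \eqref{eq:line} are equalities for $u^O$. Hence $\int_0^2u^0(Q)$ is the minimum of $F(x,u)+\lambda d_K(u,u^0)$ over the convex set $\{u\in\U_\infty:d_K(u,u^0)<\infty\}$.

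The infimum over $\B_\infty$ is finite by \eqref{eq:line}, and $u^0$ is strictly feasible. Lagrange duality now gives the result. The multiplier $\lambda=0$ may be omitted from the supremum, because the penalized infimum is nondecreasing in $\lambda$.
\end{proof}

\subsection{A finite convex program for the metric $d_\cup$}

Theorem~\ref{thm:exact} does not cover the additional uniform constraint in $d_\cup$. For a discrete $P$, the grid can still be removed by the supporting line device of Armbruster and Delage \cite{AD15}. Let $\mathcal A$ be the compact set of affine functions $\ell$ with slope in $[0,L]$, $0\le\ell(a)\le1$ and $\ell(b)\ge1$. Put
\[
\mathcal S:=\bigl\{(\ell_0,\dots,\ell_K)\in\mathcal A^{K+1}:\ d_\cup\bigl(\min\{u^0,\ell_0,\dots,\ell_K\},u^0\bigr)\le r\bigr\}.
\]

\begin{prop}
Let $d=d_\cup$, $X=[x_-,x_+]$ and $P(\xi=\xi_k)=p_k$ for $k=1,\dots,K$. Then $\mathcal S$ is a compact convex subset of $\R^{2K+2}$, and
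\[
R(\xi)=\min_{(\ell_k)\in\mathcal S}\ \max_{x\in\{x_-,x_+\}}\Bigl\{\ell_0(x)+\sum_{k=1}^Kp_k\ell_k(\xi_k-x)\Bigr\}.
\]
\end{prop}

\begin{proof}
At each point, $u^0-\min\{u^0,\ell_0,\dots,\ell_K\}=\max_k(u^0-\ell_k)_+$ is nonnegative and convex in $(\ell_k)$. Its integral and its supremum are continuous and convex in $(\ell_k)$, so $\mathcal S$ is compact and convex.

Fix $x$ and denote the expression in braces by $W(x,\ell)$. If $(\ell_k)\in\mathcal S$, then $u:=\min\{u^0,\ell_0,\dots,\ell_K\}$ lies in $\B$ and $F(x,u)\le W(x,\ell)$. Conversely, let $u\in\B$ with $u\le u^0$. Choose supporting lines $\ell_0,\dots,\ell_K$ of $u$ at $x,\xi_1-x,\dots,\xi_K-x$, with slopes in $[0,L]$. They belong to $\mathcal A$, and $u\le\min\{u^0,\ell_0,\dots,\ell_K\}\le u^0$. Thus $(\ell_k)\in\mathcal S$ and $W(x,\ell)=F(x,u)$.

It follows that $R(\xi)=\max_X\min_{\mathcal S}W$. The function $W$ is affine in each argument and both sets are compact and convex, so the minimax theorem allows us to exchange the two operations. An affine function of $x$ attains its maximum at an end of $X$.
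\end{proof}

\section{Conclusion}\label{sec:concl}

This paper strengthens the approximation theorem of Wu and Xu in three respects. First, RMOCE over a Kantorovich ball needs no grid: it is a concave maximization in two variables which can be solved in nearly linear time in the number of scenarios. Second, if a grid is used, its worst case error is now known exactly for small $r$ and $\beta_N$. The constant $10\max\{2,L\}$ becomes $L/2$, and under the Kantorovich metric the error is of second order for every nominal utility function. Third, for concave utility functions on the real line, truncation is unnecessary as well.

For the metric $d_\cup$ we have obtained an exact finite convex program, but not a nearly linear time algorithm. Whether one exists, and whether the formula has an analogue for several attributes, remain open.

\end{document}
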